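# A Short Proof of the Lower Bounds for Facility Location with Private Doubly-Peaked Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility is to be placed for $n$ agents. Each agent has a public location and a private preferred distance in $[0,B]$, and pays the gap between her actual and preferred distances to the facility. Cole and Jangir showed that every truthful mechanism has worst-case additive error $\Omega(nB)$, on the line and in the $L_1$ and $L_2$ planes. Their proof locates the near-optimal points of two instances, separately for each geometry.

We give one short argument for all of their lower bounds, deterministic and randomized. It improves each constant, and it applies to every $n\ge 3$ and to $L_1$ and $L_2$ distances in every dimension.

**Keywords:** Facility Location · Mechanism Design · Additive Error · Lower Bounds

## 1 Introduction

Procaccia and Tennenholtz [5] asked how well a facility can be placed when agents may lie and payments are unavailable. Their agents want the facility as close as possible. Filos-Ratsikas et al. [3] considered agents who want it at a given distance, and so have two favorite points on the line. In both models, the locations are private.

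Cole and Jangir [1] made the locations public and the preferred distances private. Their main theorem says that truthfulness then forces an additive error of order $nB$, where $B$ bounds the preferred distances. This is the right order, since a median of the locations has error at most $2nB$ [1, Theorem 3]. This paper gives a simpler proof of their lower bound.

### 1.1 Our Results

We prove the following lower bounds on the additive error. Here "randomized" means truthful-in-expectation.

| Setting | Stated in [1] | Here, any $n\ge3$ | Here, $n$ a multiple of 3 |
|---|---|---|---|
| 1D, deterministic | $nB/24$ (Thm. 1) | $nB/15$ | $nB/9$ |
| 1D, randomized | $nB/300$ (Thm. 2) | $nB/60$ | $nB/36$ |
| 2D, $L_1$, randomized | $nB/500$ (Thm. 7) | $nB/60$ | $nB/36$ |
| 2D, $L_2$, randomized | $nB/630{,}500$ (Thm. 8) | $nB/105$ | $nB/63$ |

The proof in [1] finds the optimum and a near-optimal region for each of two instances, and bounds the probability that the mechanism lands in each region. In 2D it adds two groups of agents to hold the facility near a line, and for $L_2$ it uses power series estimates. Two choices let us omit these steps.

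- We start from a symmetric instance. The triangle inequality shows that some group is badly served there, whatever the mechanism does. The social cost of this instance is never examined.
- That group then reports distance $0$. The resulting social cost is controlled by one pointwise inequality, valid throughout the space. The geometry affects only a constant in this inequality.

### 1.2 Related Work

From [1] we keep the plan of using three groups of agents, one of which changes its report. Changing a group's reports one at a time is the partial group strategy-proofness argument of Lu et al. [4], also used in [1]. We include its short proof.

The idea of picking the worse-served of two symmetric agents and letting her exaggerate comes from the randomized maximum-cost lower bound in [5]. It was adapted to doubly-peaked costs with private locations in [3, Lemma 2 and Theorem 4]. Our middle group was suggested by the two-candidate lower bounds of Feldman, Fiat and Golomb [2]: on the line, its two peaks act as the candidates. The contribution here is the instance, and its analysis in Observations 1 and 2.

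### 1.3 Roadmap

Section 2 gives the model, and Section 3 proves the lower bounds. The appendix shows that the restriction $n\ge3$ is necessary.

## 2 Preliminaries

Fix $B>0$ and $d\ge1$, and let $\|\cdot\|$ be the $L_1$ or $L_2$ norm on $\mathbb R^d$. An *instance* $\mathcal I$ gives each of $n$ agents a public location $x_i\in\mathbb R^d$ and a private preferred distance $b_i\in[0,B]$. For a facility at $y$, the individual and social costs are

$$\operatorname{cost}(y,(x_i,b_i))=\bigl|\,\|y-x_i\|-b_i\bigr|,\qquad \operatorname{SC}(y,\mathcal I)=\sum_{i=1}^n \operatorname{cost}(y,(x_i,b_i)).$$

We write $\operatorname{OPT}(\mathcal I)=\min_y \operatorname{SC}(y,\mathcal I)$.

A mechanism $f$ assigns to each instance a distribution over facility locations. Its *additive error* on $\mathcal I$ is $\mathbb E_{y\sim f(\mathcal I)}[\operatorname{SC}(y,\mathcal I)]-\operatorname{OPT}(\mathcal I)$. It is *truthful-in-expectation* if there is no instance in which an agent can lower her expected cost by misreporting her own $b_i$. A *deterministic strategy-proof* mechanism is the special case in which each distribution is a single point. Expectations below are of nonnegative functions and may be infinite.

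### 2.1 Partial Group Strategy Proofness

**Lemma 1.** *Let $f$ be truthful-in-expectation. Suppose that $\mathcal I'$ is obtained from $\mathcal I$ by changing the preferred distances of some agents, all of whom have the pair $(x,b)$ in $\mathcal I$. Then*

$$\mathbb E_{y\sim f(\mathcal I')}[\operatorname{cost}(y,(x,b))]\ \ge\ \mathbb E_{y\sim f(\mathcal I)}[\operatorname{cost}(y,(x,b))].$$

*Proof.* Make the changes one at a time. Just before her change, each agent has the pair $(x,b)$. By truthfulness, her change cannot lower the expectation of $\operatorname{cost}(y,(x,b))$. ∎

## 3 Hardness: Lower Bounds in Every Dimension

Let $n\ge3$ and $m=\lfloor n/3\rfloor$. Set $\kappa=1$ on the line and for $L_1$ distances. Set $\kappa=\frac12$ for $L_2$ distances with $d\ge2$.

**Theorem 1.** *For $n\ge3$ agents in $\mathbb R^d$ with $L_1$ or $L_2$ distances, every deterministic strategy-proof mechanism has additive error at least $\kappa\cdot\frac{mB}{3}$ on some instance.*

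**Theorem 2.** *For $n\ge3$ agents in $\mathbb R^d$ with $L_1$ or $L_2$ distances, every truthful-in-expectation mechanism has additive error at least $\frac{\kappa}{\kappa+3}\cdot\frac{mB}{3}$ on some instance.*

Since $n\le 3m+2\le5m$, these theorems give all our entries in the table.

Choose the unit of length so that $B=3$, and let $e=(1,0,\dots,0)$. The instance $\mathcal I_0$ has three groups.

| Group | Size | Location | Preferred distance |
|---|---|---|---|
| Left | $m$ | $-3e$ | $1$ |
| Middle | $n-2m\ge m$ | $0$ | $3$ |
| Right | $m$ | $3e$ | $1$ |

Let $\mathcal I_L$ be $\mathcal I_0$ with the Left group's preferred distance changed to $0$. Define $\mathcal I_R$ in the same way for the Right group. For a point $y$, write

$$\ell=\|y+3e\|,\qquad r=\|y-3e\|.$$

We will see that one outer group, say Left, pays at least $2$ per agent in $\mathcal I_0$. Reporting $0$ makes $-3e$ optimal, and there its true cost is only $1$. So a truthful mechanism cannot concentrate its output near this optimum.

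**Lemma 2.** *If $f$ is truthful-in-expectation, then $\mathbb E_{y\sim f(\mathcal I_L)}|\ell-1|\ge2$ or $\mathbb E_{y\sim f(\mathcal I_R)}|r-1|\ge2$.*

*Proof.* By the triangle inequality, $|\ell-1|+|r-1|\ge \ell+r-2\ge4$ for every $y$. So one of the two terms has expectation at least $2$ under $f(\mathcal I_0)$. Apply Lemma 1 to the corresponding group. ∎

We use nothing further about truthfulness. The reflection $y\mapsto-y$ exchanges the two cases, so we may assume that

$$\mathbb E_{y\sim f(\mathcal I_L)}|\ell-1|\ \ge\ 2. \tag{1}$$

In $\mathcal I_L$, the point $-3e$ has social cost $5m$, and each group has at least $m$ agents. Hence, for every $y$,

$$\operatorname{SC}(y,\mathcal I_L)-\operatorname{OPT}(\mathcal I_L)\ \ge\ m\rho,\qquad\text{where }\ \rho=\ell+|r-1|+\bigl|\,\|y\|-3\bigr|-5. \tag{2}$$

Two observations bound $\rho$ from below.

**Observation 1.** *For every $y$, $\ \|y\|+3\le \ell+r-\kappa\min(\ell,r)$.*

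*Proof.* Let $s=\min(\ell,r)$ and $t=\max(\ell,r)$, so that the right side is $t+(1-\kappa)s$. On the line and for $L_1$, we have $\|y\|+3=t$, because $\max(|y_1+3|,|y_1-3|)=|y_1|+3$. For $L_2$, the parallelogram law gives

$$(\|y\|+3)^2\ \le\ 2\|y\|^2+18\ =\ t^2+s^2\ \le\ t^2+ts\ \le\ (t+s/2)^2. \qquad ∎$$

**Observation 2.** *For every $y$, $\ \rho\ge\kappa\min(\ell,1)$.*

*Proof.* By Observation 1,

$$\bigl|\,\|y\|-3\bigr|\ \ge\ 3-\|y\|\ \ge\ 6-\ell-r+\kappa\min(\ell,r).$$

Substituting this in the definition of $\rho$ gives

$$\rho\ \ge\ |r-1|+(1-r)+\kappa\min(\ell,r)\ =\ 2\max(1-r,0)+\kappa\min(\ell,r).$$

The claim follows because $\kappa\le2$ and $\max(1-r,0)+\min(\ell,r)\ge\min(\ell,1)$. ∎

*Proof of Theorem 1.* Let $y=f(\mathcal I_L)$. By (1), $|\ell-1|\ge2$, so $\ell\ge3$. Observation 2 gives $\rho\ge\kappa$. By (2), the error is at least $\kappa m$, in units of $B/3$. ∎

*Proof of Theorem 2.* We claim that, for every $y$,

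$$|\ell-1|\ \le\ 1+\frac{\kappa+3}{\kappa}\,\rho. \tag{3}$$

If $\ell\le2$, then $|\ell-1|\le1$, and $\rho\ge0$ by Observation 2. If $\ell>2$, then Observation 2 gives $\rho\ge\kappa$, while the definition of $\rho$ gives $\ell\le5+\rho$. In that case

$$|\ell-1|\ \le\ 1+3+\rho\ \le\ 1+\frac{3\rho}{\kappa}+\rho.$$

This proves (3). Take its expectation over $y\sim f(\mathcal I_L)$ and apply (1), to obtain $\mathbb E[\rho]\ge\frac{\kappa}{\kappa+3}$. By (2), the error is at least $\frac{\kappa}{\kappa+3}\,m$, in units of $B/3$. ∎

*Remark.* Preferred distance $0$ is allowed in [1], but the proof does not depend on it. If the group reports a small $\varepsilon>0$ instead, then (1) still holds, and each social cost changes by at most $m\varepsilon$. Both bounds therefore lose at most $2m\varepsilon$.

## 4 Conclusion

One symmetric instance and one change of report yield all four lower bounds of Cole and Jangir, with better constants and for every $n\ge3$. We chose the parameters to keep the proof short, and we do not claim that the constants are tight. On the line, for $n$ a multiple of $3$, the best worst-case error of a truthful-in-expectation mechanism lies between $nB/36$ and the upper bound $nB$ of [1]. It would be interesting to determine it.

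## References

1. Cole, R., Jangir, P.: Facility location with public locations and private doubly-peaked costs. arXiv:2505.18114 (2025)
2. Feldman, M., Fiat, A., Golomb, I.: On voting and facility location. arXiv:1512.05868 (2015)
3. Filos-Ratsikas, A., Li, M., Zhang, J., Zhang, Q.: Facility location with double-peaked preferences. arXiv:1502.05548 (2015)
4. Lu, P., Sun, X., Wang, Y., Zhu, Z.A.: Asymptotically optimal strategy-proof mechanisms for two-facility games. In: ACM Conference on Electronic Commerce (2010)
5. Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Transactions on Economics and Computation 1(4), Article 18 (2013)

## Appendix A: Three Agents Are Necessary

For $n\le2$ there is a deterministic strategy-proof mechanism with no error. With one agent, choose a point of zero reported cost. With two, choose the point of the sphere $\{z:\|z-x_1\|=b_1\}$ that minimizes Agent 2's reported cost, breaking ties by a fixed rule. Agent 1 pays $0$ when truthful, and Agent 2 receives her best point in a set she cannot influence. So neither gains by lying.

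To see optimality, take any $y$. Let $z$ be the point of the sphere on a ray from $x_1$ through $y$. Then $\|z-y\|=\operatorname{cost}(y,(x_1,b_1))$, so the triangle inequality gives

$$\operatorname{SC}(z,\mathcal I)=\operatorname{cost}(z,(x_2,b_2))\le\operatorname{cost}(y,(x_2,b_2))+\|z-y\|=\operatorname{SC}(y,\mathcal I).$$

The mechanism minimizes the social cost over the sphere, and hence over all of $\mathbb R^d$. ∎
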